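# On Learning Monotone Boolean Functions under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the uniform distribution on $\{0,1\}^n$, monotone Boolean functions can be predicted with correlation $\Omega(1/\sqrt n)$. We characterize the distributions under which they can be learned, weakly or strongly, from polynomially many examples.

Let $\sigma_k$ be the least probability mass whose removal breaks the domain into mutually incomparable sets of mass at most $1/k$. Our first theorem holds for every known distribution on every partial order with at most $2^n$ elements. It says that $k$ examples give correlation $\Omega(\sigma_k/\sqrt{n\log k})$, while $m$ examples or membership queries give at most $\sigma_k+\sqrt{2m/k}$. The same parameter decides strong learnability. In particular, correlation $\Omega(1/\sqrt n)$ is attainable unless the distribution nearly splits into two incomparable halves.

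Our second theorem gives the sharp constant for positively associated distributions. Each of them has a single randomized hypothesis whose correlation with every fair monotone function is at least $(1-o(1))\sqrt{2/(\pi n)}$. This is the value that Amano and Maruoka found for the majority function under the uniform distribution. If the associated distribution is unknown, the best correlation drops to $\widetilde\Theta(1/n)$, even with $2^{cn/\log n}$ examples.

*Key words:* PAC learning, monotone Boolean functions, vertex separators, positive association, majority function

## 1 Introduction

A function $f$ from a partially ordered set to $\{-1,1\}$ is *monotone* if it preserves the order. Given a distribution $\mu$ on the domain, the *correlation* of a hypothesis $h$ with $f$ is $E_\mu[fh]=1-2\Pr_\mu[f\ne h]$, and $f$ is *fair* if $E_\mu f=0$. A learner sees examples $(x,f(x))$ with $x$ drawn from $\mu$. Weak learning asks for inverse polynomial correlation, and strong learning asks for correlation close to 1.

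Weak learning under the uniform distribution on $\{0,1\}^n$ is well understood. Kearns, Li and Valiant [15] obtained correlation $\Omega(1/n)$, and Bshouty and Tamon [8] obtained $\Omega(\log^2n/n)$. Blum, Burch and Langford [6] reached $\Omega(1/\sqrt n)$ with the majority function and the two constants. They also showed that polynomially many queries give at most $O(\log n/\sqrt n)$. Amano and Maruoka [2] found the exact guarantee of majority on fair targets, and asked how small a set of hypotheses attains the optimal order. They conjectured that it suffices to add the single variables, and O'Donnell and Wimmer [17] proved this.

The proofs of the last three results rest on the Kruskal–Katona theorem or on harmonic analysis, and so on the symmetry of the cube. They leave open what makes monotone functions weakly learnable. Monotonicity alone does not, since on an antichain every function is monotone. More generally, if the domain falls apart into many small mutually incomparable sets, then their labels can be chosen independently.

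Our first result is that this is the only obstruction. Let $\sigma_k$ be the mass that must be removed before the domain falls apart into pieces of mass at most $1/k$. Weak learning is possible exactly when $\sigma_k$ is non-negligible for some polynomial $k$. Strong learning is possible exactly when $\sigma_k$ approaches 1 at a polynomial rate. Learnability under a fixed distribution is known to be equivalent to having a small cover [5], and our result tells when the monotone functions have one.

It also explains the order $1/\sqrt n$. The $\sqrt n$ is the factor $\sqrt{\log N}$ of Arora, Rao and Vazirani [3] for partitioning a graph with $N=2^n$ vertices, and it needs no product structure. For instance, the bound of Blum et al. holds for the uniform distribution on *every* set containing 51% of the cube.

Our second result concerns *associated* distributions, under which any two monotone real functions have nonnegative covariance. They include product measures, ferromagnetic Ising models at all temperatures, and all monotone images of these [11,12]. We show that each of them has its own majority function, which performs asymptotically at least as well as majority does under the uniform distribution. Thus the constant of Amano and Maruoka is the minimum over the whole class.

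Throughout, we count examples and make no claim of running time polynomial in $n$. The learner knows the distribution, except in Theorem 12, which shows that this knowledge is needed.

## 2 Relationship between Separators and Learnability

Let $P$ be a partially ordered set with $|P|\le 2^n$, where $n\ge1$, and let $\mu$ be a distribution on $P$. An *$m$-learner* is a randomized rule that maps $m$ independent examples to a hypothesis. We allow hypotheses with values in $[-1,1]$, since cutting one at a uniformly random level gives a Boolean hypothesis with the same expected correlation.

Let $\gamma_m=\gamma_m(\mu)$ be the largest expected correlation that an $m$-learner can guarantee for all monotone targets. By the minimax theorem there is a distribution on monotone functions against which no $m$-learner has average correlation above $\gamma_m$. We call it a *hard prior* for $m$ examples.

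Two subsets of $P$ are *incomparable* if no element of one is comparable to an element of the other. In particular they are disjoint. Define

$$\sigma_k=\sigma_k(\mu)=\min\{\mu(R)\mid P\setminus R\text{ is a union of pairwise incomparable sets of measure}\le 1/k\}.$$

This quantity is nondecreasing in $k$.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following hold for all $P$ and $\mu$, and all integers $k\ge2$ and $m\ge0$.*

*(a) $\gamma_m\le\sigma_k+\sqrt{2m/k}$. This remains true if the learner may replace examples by membership queries.*

*(b) $\gamma_k\ge c\,\sigma_k/\sqrt{n\ln k}$.*

*(c) $1-\gamma_m\le C(1-\sigma_k)\ln k+e^{-m/(64k)}$.* □

The main part is (b), and its proof runs as follows. A hard prior defines a distance on $P$, proportional to the probability that two points get different labels. Most balls have small measure, or else a nearest neighbor rule would succeed. The mean label is small at most points, or else a fixed hypothesis would succeed. By monotonicity, comparable points with small mean labels are very close. So a partition that rarely cuts small balls yields a separator.

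We use two standard facts [7]. First, if $g$ is a standard Gaussian vector and $U$ is an $\eta$-Lipschitz function of $g$, then $Ee^{t(U-EU)}\le e^{\eta^2t^2/2}$ for all $t$. Second, if $Ee^{tZ_i}\le e^{s^2t^2/2}$ for all $t$ and all $1\le i\le N$, then

$$E\max_iZ_i\le s\sqrt{2\ln N}.\tag{1}$$

In the next two lemmas, $(v_x)_{x\in P}$ are Euclidean unit vectors such that $d(x,y)=\|v_x-v_y\|^2$ satisfies the triangle inequality. We put $G(x)=\langle g,v_x\rangle$. The first lemma is a form of the structure theorem of [3] with exponential moment bounds. The idea of applying Gaussian concentration to maxima over neighborhoods is taken from Rothvoss's proof of that theorem [18].

**Lemma 2** *Let $L\ge75\sqrt n$. There is a function $\varphi:P\to\mathbb R$, determined by $g$, which is always $2L$-Lipschitz with respect to $d$ and satisfies*

$$Ee^{t(\varphi(x)-G(x))}\le\sqrt2\,e^{t^2/2500}\qquad(x\in P,\ |t|\le L/2).$$

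PROOF. Put

$$M(x)=\max_y\{G(y)-Ld(x,y)\},\qquad\varphi(x)=M(x)-EM(x).$$

By the triangle inequality $M$ is $L$-Lipschitz. Hence so is $EM$, and $\varphi$ is $2L$-Lipschitz.

Fix $x$. Let $T_y=G(y)-G(x)-Ld(x,y)$ and $U=\max_yT_y$, so that $\varphi(x)-G(x)=U-EU$. Call $y$ *far* if $d(x,y)>1/2500$. Write $U=U_0+U_1$, where $U_0$ is the maximum of $T_y$ over the points that are not far. Then $U_0$ is a $(1/50)$-Lipschitz function of $g$, so

$$Ee^{2t(U_0-EU_0)}\le e^{2t^2/2500}.$$

Since $U_0\ge T_x=0$, we have $0\le U_1\le\max\{0,\max_{y\text{ far}}T_y\}$. The variance of $G(y)-G(x)$ is $d(x,y)$, and therefore

$$Ee^{LU_1}\le1+\sum_{y\text{ far}}e^{-L^2d(x,y)/2}\le1+2^ne^{-L^2/5000}\le2.$$

This gives $Ee^{2t(U_1-EU_1)}\le2$ for $0\le t\le L/2$. For $-L/2\le t<0$ the same expectation is at most $e^{L\,EU_1}$, which is at most 2 by Jensen's inequality. The Cauchy–Schwarz inequality combines the bounds for $U_0$ and $U_1$. □

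We turn these functions into a partition by exponential clocks, a rounding device used for example in [9]. The resulting factor $\sqrt{\log|P|\log k}$ is known for cutting edges [16]. Here we need it for whole balls.

**Lemma 3** *Let $\beta>0$ and $L=75(\sqrt n+\beta)$. There is a random partition of $P$ such that:*

*(i) for all $x$ and $\rho\ge0$, the ball $\{y\mid d(x,y)\le\rho\}$ lies in one cell with probability at least $1-4\beta L\rho$;*

*(ii) if $d(x,y)\ge1$, then $x$ and $y$ share a cell with probability at most $2e^{-\beta^2/16}$.*

PROOF. Take independent copies $\varphi_1,\dots,\varphi_N$ of $\varphi$, and independent exponential variables $\tau_1,\dots,\tau_N$ of mean 1. Let $w_j(x)=e^{\beta\varphi_j(x)}$. Put $x$ in the cell $j$ that minimizes $\tau_j/w_j(x)$.

For (i), condition on the $\varphi_j$ and let $s=e^{4\beta L\rho}$. The smallest of the numbers $\tau_j/w_j(x)$ is below all the others by a factor of more than $s$ with probability

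$$\sum_j\frac{w_j(x)}{w_j(x)+s\sum_{i\ne j}w_i(x)}\ge\frac1s\ge1-4\beta L\rho.$$

On the ball, each $w_j$ stays within a factor $\sqrt s$ of $w_j(x)$. So in this event the whole ball chooses the same cell.

For (ii), note that given the $\varphi_j$, the point $x$ chooses $j$ with probability $w_j(x)/\sum_iw_i(x)$. The probability that two events both occur is at most the geometric mean of their probabilities. Hence $x$ and $y$ share a cell with probability at most

$$E\,\frac{\sum_j\sqrt{w_j(x)w_j(y)}}{\sqrt{\sum_jw_j(x)\sum_jw_j(y)}}.$$

The fraction is at most 1. By the law of large numbers, its expectation tends as $N\to\infty$ to

$$\frac{Ee^{\beta(\varphi(x)+\varphi(y))/2}}{\sqrt{Ee^{\beta\varphi(x)}\,Ee^{\beta\varphi(y)}}}.\tag{2}$$

We estimate (2) by Hölder's inequality with the conjugate exponents $p=21/20$ and $q=21$. For $|t|\le q\beta$, the expectation in Lemma 2 is at most $\Lambda=\sqrt2e^{q^2\beta^2/2500}$. The variance of $(G(x)+G(y))/2$ is $1-d(x,y)/4\le3/4$. Using the exponents $p,2q,2q$, we see that the numerator of (2) is at most $e^{3p\beta^2/8}\Lambda^{1/q}$. For the denominator,

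$$e^{\beta^2/(2p^2)}=E\left[e^{\beta\varphi(x)/p}e^{-\beta(\varphi(x)-G(x))/p}\right]\le\left(Ee^{\beta\varphi(x)}\right)^{1/p}\Lambda^{1/q},$$

and likewise for $y$. Since $(1+p)/q<1/10$ and $1/(2p)-3p/8>0.082$, the ratio (2) is at most

$$\Lambda^{1/10}e^{-0.082\beta^2}\le1.1\,e^{-\beta^2/16}.$$

As $P$ is finite, (ii) holds for all pairs once $N$ is large. □

Part (c) needs one more lemma. For a distribution $\pi$ on monotone functions, write $p(x)=\Pr_\pi[f(x)=1]$ and $p(x,y)=\Pr_\pi[f(x)=f(y)=1]$. With $x,y$ drawn independently from $\mu$, and $0/0=0$, set

$$u(\pi)=E[p(x)(1-p(x))],\qquad\Delta(\pi)=E\,\frac{(p(x,y)-p(x)p(y))^2}{p(y)(1-p(y))}.$$

By the law of total variance, conditioning $\pi$ on one random example lowers $u$ by $\Delta(\pi)$ in expectation. This potential is familiar from correlation rounding [4]. The incomparable sets below are modeled on Talagrand's random DNF [21].

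**Lemma 4** *Let $r=\lceil4\ln(4ek)\rceil$. For every $\pi$,*

$$u(\pi)\le64k\,\Delta(\pi)+8(r+1)(1-\sigma_k).$$

PROOF. Reversing the order of $P$ and negating $f$ exchanges $p$ with $1-p$, and preserves $\Delta$ and $\sigma_k$. So it is enough to show that

$$E[p(x)\mathbf 1_{p(x)\le1/2}]\le32k\,\Delta(\pi)+4(r+1)(1-\sigma_k).\tag{3}$$

For $i\ge0$ let $b_i=\frac12e^{-i/r}$ and $Q_i=\{x\mid b_{i+1}<p(x)\le b_i\}$. Call $x,y\in Q_i$ *close* if $p(x,y)\ge3b_i/4$. Call $x\in Q_i$ *heavy* if the points close to it have measure more than $1/(2k)$, and *light* otherwise.

A close pair has $p(x,y)-p(x)p(y)\ge b_i/4$. The fraction defining $\Delta$ is then at least $b_i/16\ge p(x)/16$. Hence the heavy points contribute at most $32k\Delta(\pi)$ to (3).

Now fix $i$. Let $A$ be the set on which $r$ independent functions from $\pi$ all equal 1. This set is upward closed. Draw a Poisson number, with mean $b_i^{-r}$, of independent copies of $A$. The *piece* of a copy consists of the points of $Q_i$ that lie in it and in no other copy. Distinct pieces are incomparable.

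Let $x\in Q_i$ be light. The number of copies containing $x$ is Poisson with mean $(p(x)/b_i)^r\in(1/e,1]$, so it equals 1 with probability at least $1/4$. Given this event, that copy is distributed as $A$ conditioned on $x\in A$. A point $y\in Q_i$ that is not close to $x$ belongs to it with probability

$$\left(p(x,y)/p(x)\right)^r\le e(3/4)^r\le1/(4k).$$

By Markov's inequality, with conditional probability at least $1/2$ these points fill measure at most $1/(2k)$ of the copy. So $x$ lies in a piece of measure at most $1/k$ with probability at least $1/8$.

Such pieces always have total measure at most $1-\sigma_k$. Hence the light points of $Q_i$ have measure at most $8(1-\sigma_k)$. Since $\sum_ib_i\le(r+1)/2$, we obtain (3). □

PROOF. (of Theorem 1) **(a)** Let $C_1,C_2,\dots$ be the incomparable sets in the definition of $\sigma_k$, and choose independent uniform signs $s_j$. Let $f(x)=1$ exactly when $x\ge y$ for some $y$ in a set $C_j$ with $s_j=1$. Then $f$ is monotone and equals $s_j$ on $C_j$.

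Fix the coins of the learner and the random example points. The output depends only on the $m$ answers, so it lies in a fixed list of at most $2^m$ hypotheses. Each $h$ in the list satisfies

$$E_\mu[fh]\le\sigma_k+\sum_js_jE_\mu[h\mathbf 1_{C_j}].$$

The squares of the coefficients sum to at most $\sum_j\mu(C_j)^2\le1/k$. Now (1) gives (a).

**(b)** Let $\pi$ be a hard prior for $k$ examples, and let $\bar f(x)=E_\pi f(x)$. Let $v_x$ be the unit vector $f\mapsto f(x)$ in $L^2(\pi)$. Then

$$d(x,y)=2-2E_\pi[f(x)f(y)]=2E_\pi|f(x)-f(y)|,$$

so $d$ satisfies the triangle inequality. Monotonicity gives

$$d(x,y)=2(\bar f(y)-\bar f(x))\qquad\text{for }x\le y.\tag{4}$$

We test $\pi$ against two learners. The first outputs the sign of $\bar f$. This shows that

$$E_\mu|\bar f|\le\gamma_k.\tag{5}$$

The second predicts at $x$ the label of the first example in $B_x=\{y\mid d(x,y)<1\}$, and predicts 0 if there is none. Its average correlation at $x$ is at least $\frac12(1-(1-\mu(B_x))^k)$. Call $x$ *crowded* if $\mu(B_x)>1/(2k)$. At a crowded point this correlation exceeds $1/6$, so

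$$\mu(\text{crowded points})\le6\gamma_k.\tag{6}$$

If $k>2^n$, the points that are not crowded have total measure at most $1/2$. Then $\gamma_k\ge1/12$, and (b) holds. So assume that $k\le2^n$.

Let $\Pi_1,\Pi_2,\dots$ be independent partitions from Lemma 3, with $\beta=4\sqrt{\ln(16k)}$. Suppose that $x$ is not crowded. In each partition, the part of its cell outside $B_x$ has expected measure at most $1/(8k)$. So its cell has measure at most $1/k$ with probability at least $3/4$. Let $T(x)$ be the first $t$ for which this happens in $\Pi_t$. Then $ET(x)\le4/3$.

*Keep* $x$ if it is not crowded and, for every $t\le T(x)$, the ball of radius $4|\bar f(x)|$ about $x$ lies in one cell of $\Pi_t$. Group the kept points by the value of $T(x)$ and the cell of $x$ in $\Pi_{T(x)}$. Every group has measure at most $1/k$.

Distinct groups are incomparable. Indeed, let $x,y$ be kept and comparable, with $|\bar f(x)|\ge|\bar f(y)|$. By (4), $d(x,y)\le4|\bar f(x)|$. So $x$ and $y$ share a cell of $\Pi_t$ for all $t\le T(x)$. It follows that $T(y)=T(x)$ and that the two points are in the same group.

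The event $T(x)\ge t$ is independent of $\Pi_t$. Hence a point that is not crowded fails to be kept with probability at most

$$\sum_{t\ge1}\Pr[T(x)\ge t]\cdot16\beta L|\bar f(x)|\le22\beta L|\bar f(x)|.$$

With (5) and (6), this gives $\sigma_k\le(6+22\beta L)\gamma_k$. Since $k\le2^n$, we have $\beta L=O(\sqrt{n\ln k})$.

**(c)** Start from a hard prior for $m$ examples. Let $u_t$ be the expected value of $u$ for the posterior after $t$ examples, and let $\alpha=8(r+1)(1-\sigma_k)$. Applying Lemma 4 to each posterior gives

$$u_{t+1}-\alpha\le\left(1-\frac1{64k}\right)(u_t-\alpha).$$

Since $u_0\le1/4$, we get $u_m\le\alpha+\frac14e^{-m/(64k)}$. The learner that predicts the more likely label has average correlation $1-2E\min(p,1-p)\ge1-4u_m$, where $p$ refers to the last posterior. This correlation is at most $\gamma_m$. □

**Remark:** The proof of (b) uses only that $|\bar f|\le1$, that the matrix $K=1-d/2$ is positive semidefinite with unit diagonal, the triangle inequality, and (4). These are semidefinite constraints on $(\bar f,K)$. For every feasible pair, one of the two learners attains the bound, and the correlation of a fixed such learner is linear in the pair. We may therefore run online gradient descent [22] over feasible pairs and mix the responding learners uniformly. Given $P$ and $\mu$ explicitly, this attains the bound in (b) within $\epsilon$ in time polynomial in $|P|$, $k$ and $1/\epsilon$.

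Let $\mu_n$ be a distribution on $\{0,1\}^n$ for each $n$. We say that monotone functions are *weakly learnable* if $\gamma_{q(n)}(\mu_n)\ge1/q(n)$ for some polynomial $q$ and all $n$. They are *strongly learnable* if $\gamma_{q(n,1/\epsilon)}(\mu_n)\ge1-\epsilon$ for some polynomial $q$ and all $n$ and $\epsilon$. Indices are rounded up. By repetition and validation, these agree with the usual definitions that demand success with high probability.

**Corollary 5** *Monotone functions are weakly learnable if and only if $\sigma_{q(n)}(\mu_n)\ge1/q(n)$ for some polynomial $q$ and all $n$. They are strongly learnable if and only if $\sigma_{q(n,1/\epsilon)}(\mu_n)\ge1-\epsilon$ for some polynomial $q$ and all $n$ and $\epsilon$.*

PROOF. By (a), $\sigma_k\ge\gamma_m-\delta$ whenever $k\ge2m/\delta^2$. So both conditions are necessary. The first is sufficient by (b). For the second, take $k=q(n,1/\delta)$, so that $(1-\sigma_k)\ln k\le\delta\ln k=O(\sqrt{n\delta})$. Choose $\delta$ to be a small constant times $\epsilon^2/n$, and apply (c) with $m=\lceil64k\ln(2/\epsilon)\rceil$. □

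**Corollary 6** *Let $0<\delta\le1/6$ and $k=\lceil1/\delta\rceil$. Suppose that either*

*(i) no two incomparable sets both have measure at least $1/2-\delta$, or*

*(ii) $\mu$ is within total variation distance $1/2-3\delta$ of an associated distribution $\nu$.*

*Then $\sigma_k\ge\delta$, and hence $\gamma_k\ge c\delta/\sqrt{n\ln k}$.*

PROOF. Suppose that $\sigma_k<\delta$. The pieces can be merged greedily into two incomparable sets whose measures differ by at most $\delta$. Both have measure at least $1/2-\delta$, contrary to (i).

In case (ii), balance the measure $\min(\mu,\nu)$ instead. Its total mass is at least $1/2+3\delta$, so we obtain incomparable sets $A,B$ with $\nu(A),\nu(B)>1/4$. An argument of Seymour [19] rules this out. Let $a$ and $b$ be the $\nu$-measures of their upward closures. Each set misses the closure of the other, so association gives $\nu(A)\le a(1-b)$ and $\nu(B)\le b(1-a)$. Thus $\nu(A)\nu(B)\le1/16$. □

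Case (ii) covers the uniform distribution on any 51% of the cube. It also shows that the factor $\sqrt n$ in Theorem 1 is optimal. The uniform distribution has $\sigma_k\ge1/6$ for $k\ge6$. On the other hand, let the target be a random variable $2x_i-1$. Bessel's inequality, applied to the list of $2^k$ hypotheses from the proof of (a), gives $\gamma_k\le\sqrt{2^k/n}$.

## 3 A Majority Function for Every Associated Distribution

For associated distributions and fair targets, no examples are needed and the constant can be determined.

**Theorem 7** *Let $\mu$ be an associated distribution on a partially ordered set $P$ with $|P|\le2^n$. There is a monotone function $h:P\to[-1,1]$ such that every monotone $f:P\to\{-1,1\}$ satisfies*

$$\operatorname{Cov}_\mu(f,h)\ge\frac{\operatorname{Var}_\mu(f)}{\sqrt{\pi n/2}+4}.$$ □

For fair $f$, this says that the correlation is at least $(1-o(1))\sqrt{2/(\pi n)}$. It should be compared with the following result.

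**Theorem 8 (Amano, Maruoka [2])** *Under the uniform distribution on $\{0,1\}^n$, majority has correlation at least $2^{1-n}\binom{n-1}{\lfloor n/2\rfloor}\sim\sqrt{2/(\pi n)}$ with every fair monotone function, and the single variables attain this value.* □

The leading constant in Theorem 7 is best possible. Under the uniform distribution, the average correlation of any hypothesis with the $n$ variables is at most $E|\frac1n\sum_i(2x_i-1)|\sim\sqrt{2/(\pi n)}$.

Kahn [13] showed that an associated distribution need not be a monotone image of finitely many independent bits. Our proof uses no such representation. We pass to the dual problem, prove an entropy inequality for monotone couplings, and finish with Stein's equation for the normal distribution [10].

Let $\pi$ be a distribution on the monotone Boolean functions of positive variance. Write $p_f=\mu(f=1)$ and $v_f=\operatorname{Var}(f)=4p_f(1-p_f)$. Define the monotone function

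$$S=E_{f\sim\pi}\left[\frac{f-E_\mu f}{v_f}\right].$$

For every $\psi:P\to\mathbb R$ we have

$$\operatorname{Cov}(f,\psi)=\frac{v_f}2\left(E[\psi\mid f=1]-E[\psi\mid f=-1]\right).$$

By association, $\mu(\cdot\mid f=1)$ therefore gives every monotone function at least as large a mean as $\mu(\cdot\mid f=-1)$ does. Strassen's theorem [20] says that two such distributions have an ordered coupling. So for each $f$ we can fix a random pair $X^-\le X^+$ with $X^\pm\sim\mu(\cdot\mid f=\pm1)$.

Below, expectations involving $X^\pm$ are over $f\sim\pi$ and then over its pair. Thus

$$E_\mu[S\psi]=\tfrac12E[\psi(X^+)-\psi(X^-)].\tag{7}$$

Put $D=(S(X^+)-S(X^-))/2$. It is positive, because $f$ itself separates the pair.

The next lemma says that these couplings cannot all be short. Its proof is an entropy analogue of the random order proof of the Caro–Wei bound (see [1]).

**Lemma 9** *For every $\psi:P\to[0,\infty)$,*

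$$E\left[\frac{\min\{\psi(X^-),\psi(X^+)\}}D\right]\le n\,E_\mu\psi.$$

PROOF. Integrating over level sets, we may assume that $\psi$ is the indicator of a set $J$. Let $\kappa=E_\pi[1/v_f]$, and define the distribution $\pi'(f)=\pi(f)/(\kappa v_f)$. Given a pair $X^-\le X^+$, an independent function from $\pi'$ separates it with probability exactly $D/\kappa$.

Draw $g_1,g_2,\dots$ independently from $\pi'$ and regard them as fixed. Let $X\sim\mu$. If $X\notin J$, let $Y_t=X$. Otherwise let $Y_t$ record that $X\in J$, together with $g_1(X),\dots,g_t(X)$. The chain rule for entropy, measured in bits, gives

$$\sum_{t\ge0}H(g_{t+1}(X)\mid Y_t)\le H(X\mid Y_0)\le n\,\mu(J).\tag{8}$$

Suppose that $g_{t+1}=f$. We can generate $X$ by drawing the pair of $f$ and then independently choosing $X^+$ with probability $p_f$, and $X^-$ otherwise. The value $f(X)$ records this choice. If both points are in $J$ and none of $g_1,\dots,g_t$ separates them, then $Y_t$ does not depend on the choice. Conditioning on the pair can only lower entropy, and the binary entropy of $p_f$ is at least $4p_f(1-p_f)=v_f$. Hence

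$$H(f(X)\mid Y_t)\ge v_f\Pr[X^\pm\in J,\ g_i(X^-)=g_i(X^+)\text{ for all }i\le t].$$

Averaging over $g_1,\dots,g_{t+1}$, the term with index $t$ in (8) is at least

$$\kappa^{-1}E\left[\mathbf 1_{X^\pm\in J}\,(1-D/\kappa)^t\right].$$

The sum over $t\ge0$ is $E[\mathbf 1_{X^\pm\in J}/D]$. □

PROOF. (of Theorem 7) Functions of variance zero impose no condition. By the minimax theorem, it suffices to find for each $\pi$ a monotone $h:P\to[-1,1]$ with $E_\mu[Sh]\ge1/(\sqrt{\pi n/2}+4)$. We take $h=\operatorname{sgn}S$, and bound $E_\mu|S|$ from below.

Let $a=\sqrt{2/\pi}$, and let $F$ be the odd function with

$$F(z)=1-a\int_0^\infty e^{-zu-u^2/2}\,du\qquad(z\ge0).$$

Then $F(0)=0$ and $F'(z)=a\int_0^\infty ue^{-|z|u-u^2/2}\,du$. So $F'$ is positive, decreases in $|z|$, and has maximum $a$. Integration by parts gives Stein's equation

$$zF(z)-F'(z)=|z|-a.\tag{9}$$

Put $Z=\sqrt n\,S$, $Z^\pm=Z(X^\pm)$ and $w=\min\{F'(Z^-),F'(Z^+)\}$. We have $Z^+-Z^-=2\sqrt nD$, and $F'\ge w$ on $[Z^-,Z^+]$. So (7) and Lemma 9 give, respectively,

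$$E_\mu[ZF(Z)]\ge E[nDw],\qquad E_\mu F'(Z)\ge E\left[\frac w{nD}\right].$$

Since $nD+1/(nD)\ge2$, adding them yields

$$E_\mu[ZF(Z)]+E_\mu F'(Z)\ge2Ew.\tag{10}$$

It remains to compare $Ew$ with $E_\mu F'(Z)$. The function $V(z)=\operatorname{sgn}(z)(a-F'(z))$ satisfies $|V|\le a$, and $|F'(z')-F'(z)|\le V(z')-V(z)$ whenever $z\le z'$. For each $f$, the distribution $\mu$ is a mixture of the laws of $X^-$ and $X^+$. Using (7) again,

$$E_\mu F'(Z)-Ew\le E|F'(Z^+)-F'(Z^-)|\le2E_\mu[SV(Z)]\le2a\,E_\mu|S|.\tag{11}$$

Combining (9), (10) and (11), we obtain

$$\sqrt n\,E_\mu|S|-a=E_\mu[ZF(Z)-F'(Z)]\ge-4a\,E_\mu|S|.$$

Therefore $E_\mu|S|\ge a/(\sqrt n+4a)$, which is the required bound. □

**Corollary 10** *For every associated distribution on at most $2^n$ points, there is a set of three hypotheses such that every monotone function has correlation $\Omega(1/\sqrt n)$ with one of them.*

PROOF. Take $\{-1,1,h\}$ and let $\theta=1/(\sqrt{\pi n/2}+4)$. If $|Ef|\ge\theta/3$, a constant will do. Otherwise $E[fh]\ge\theta\operatorname{Var}(f)-|Ef|\ge\theta/3$. □

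## 4 Limits of Learning under Associated Distributions

Under the uniform distribution, polynomially many examples raise the correlation to $\Omega(\log n/\sqrt n)$ [17]. This fails for associated distributions in general.

In this section we identify $\{0,1\}^n$ with the subsets of $[n]=\{1,\dots,n\}$. Both constructions are monotone functions of independent real random variables, and so they are associated [11]. Both use random superimposed codes (cf. [14]).

**Theorem 11** *For all $m\ge1$ and $n\ge2$, there is an associated distribution on $\{0,1\}^n$ with $\gamma_m=O(\sqrt{\ln(mn)/n})$.*

PROOF. Let $q=mn^3$ and $r=\lfloor n/(8\ln(qn))\rfloor$. We may assume that $r\ge1$. Let $J\subseteq[q]$ contain each element independently with probability $r/q$. Given sets $A_1,\dots,A_q\subseteq[n]$, let $\mu$ be the law of $X=\bigcup_{j\in J}A_j$.

Choose the sets at random, including each coordinate independently with probability $1/(4r)$. If $|J|\le2r$ and $j\notin J$, then each coordinate lies in $A_j\setminus X$ with probability at least $1/(8r)$. So $\Pr[A_j\subseteq X]\le e^{-n/(8r)}\le1/(qn)$. By Chebyshev's inequality, $\Pr[|J|>2r]\le1/r$. We can therefore fix the sets so that $\{j\mid A_j\subseteq X\}=J$ except with probability $2/r$.

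Let $T\subseteq[q]$ contain each element independently with probability $1-2^{-1/r}$. Let the target equal 1 at $X$ exactly when $A_j\subseteq X$ for some $j\in T$. Put $F_T(J)=1$ if $J$ meets $T$, and $F_T(J)=-1$ otherwise. The correlation of a fixed $h$ with the target is at most $W_h+4/r$, where $W_h=E_J[F_T(J)h(X)]$. We have

$$E_TW_h\le E_J\left|1-2^{1-|J|/r}\right|\le2E_J\big||J|/r-1\big|\le2/\sqrt r.$$

Changing one element of $T$ changes $W_h$ by at most $2r/q$. By the bounded differences inequality [7], $W_h-EW_h$ satisfies the hypothesis of (1) with $s^2=r^2/q$. As in the proof of Theorem 1(a), only $2^m$ hypotheses need be considered. Hence

$$\gamma_m\le2/\sqrt r+4/r+r\sqrt{2m/q}=O(1/\sqrt r).$$ □

These distributions have $\sigma_k\ge1/6$ for $k\ge6$. So Theorem 1(b) is tight within a factor $O(\ln(kn))$ for every such $k$.

We now drop the assumption that the distribution is known. Let $\gamma_m^*$ be the largest expected correlation that one $m$-learner guarantees for all associated distributions on $\{0,1\}^n$ and all monotone targets. Here the original bound of Kearns et al. turns out to be nearly optimal.

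**Theorem 12** *There is a constant $c>0$ such that, for all $n\ge2$ and $1\le m\le2^{cn/\ln n}$,*

$$\frac1{4n}\le\gamma_m^*\le O\left(\frac{\ln^2n}n\right).$$

PROOF. The function $2\sum_ix_i-f$ is monotone, so $\sum_i\operatorname{Cov}(f,x_i)\ge\operatorname{Var}(f)/2$. Let $(y,f(y))$ be an example and let $i$ be uniform in $[n]$. The hypothesis $x_i-y_i$ has expected correlation at least $\operatorname{Var}(f)/(2n)$. The constant $f(y)$ has expected correlation $1-\operatorname{Var}(f)$. Averaging the two gives the lower bound.

For the upper bound we may assume that $n$ is large. Put

$$\lambda=\ln n,\qquad q=mn^2,\qquad a=2\ln(qn),\qquad b=2\ln n.$$

A *random set of rate $t$* contains each coordinate independently with probability $1-e^{-t}$. For $j\in[q]$, choose independent random sets $A_j$ of rate $a/n$ and $B_j$ of rate $b/n$. These sets determine the distribution and the target as follows.

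To draw $X$, choose a uniform sign $z$, a uniform $s\in[0,1/10]$, and a set $J\subseteq[q]$ containing each element independently with probability $\lambda/q$. Take the union of a fresh random set of rate $s$ and the sets $A_j$ for $j\in J$. If $z=1$, add the sets $B_j$ for $j\in J$. The fresh set can be written as $\{i\mid U_i\ge e^{-s}\}$ with $U_i$ uniform in $[0,1]$, so $X$ is monotone in independent variables. Let $f(X)=1$ exactly when $|X|>n/2$ or $A_j\cup B_j\subseteq X$ for some $j$.

All probabilities below include the choice of the sets. It suffices to bound the correlation on average over that choice. A fixed set of size at most $n/2$ contains $A_j$ with probability at most $1/(qn)$, and contains $B_j$ with probability at most $1/n$.

*The label is almost always $z$.* Given $(J,s,z)$, the point $X$ is a random set of rate

$$t=s+|J|(a+b\mathbf 1_{z=1})/n.\tag{12}$$

By the Chernoff bound, $|J|\le6\lambda$ except with probability $1/n$. In that case $t\le1/5$ if $c$ is small enough. Thus $\Pr[|X|>n/2]=O(1/n)$. If $z=1$, then $f(X)\ne z$ requires $J=\emptyset$, which has probability at most $1/n$. If $z=-1$ and $|X|\le n/2$, it requires $A_j\subseteq X$ for some $j\notin J$, or $B_j\subseteq X$ for some $j\in J$. In both cases the set in question is independent of $X$. So $\Pr[f(X)\ne z]=O(\lambda/n)$.

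*The learner cannot predict $z$.* Let $J$ and $z$ now belong to the test point $X$. Modify the training sample by omitting all sets with indices in $J$, both when forming the points and when computing the labels. This changes the sample in only two ways.

1. A training point uses an index of $J$. This has probability at most $m\lambda^2/q$.
2. A modified training point of size at most $n/2$ contains $A_j$ for some $j\in J$. This has probability at most $m\lambda/(qn)$.

Both probabilities are $O(1/n)$.

Let $h'$ be the output on the modified sample. Given $J$, it is independent of $z$, of $s$, of the fresh set of $X$, and of the sets indexed by $J$. Hence, given $J$ and $h'$, the point $X$ is still a random set of rate (12). For the two values of $z$, this rate is uniform on two intervals of length $1/10$ that differ by a shift of $|J|b/n$. The two laws of $X$ are therefore within total variation distance $10|J|b/n$. It follows that

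$$E[zh'(X)]\le10\lambda b/n=20\ln^2n/n.$$

Replacing $z$ by $f(X)$, and $h'$ by the true output, adds $O(\lambda/n)$. □

## 5 Concluding Remarks

Theorem 1 settles which distributions allow monotone functions to be learned from polynomially many examples, but some logarithmic factors remain open. We do not know whether $\sqrt{\ln k}$ can be removed from part (b). For the worst known-to-the-learner associated distribution, the best correlation from polynomially many examples lies between $\Omega(1/\sqrt n)$ and $O(\sqrt{\log n/n})$. A proof that the second order is correct would be an analogue of the theorem of O'Donnell and Wimmer that does not refer to coordinates.

Our hypotheses come from duality, and we have not shown that they have small circuits. It is natural to ask for which succinctly described distributions they can be evaluated in time polynomial in $n$. It is also open whether the upper bound of Theorem 12 persists when association is strengthened to the lattice condition of [12].
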